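# PERIODIC SOLUTIONS OF AN INFINITE DIMENSIONAL RICCATI EQUATION WITHOUT DETECTABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the nonnegative periodic solutions of a Riccati equation in Hilbert space with bounded control and observation operators. For stabilizable systems we obtain a necessary and sufficient condition for uniqueness, independent of the control operator, and a sufficient frequency test with a sharp integral threshold.

**Key words.** periodic control, Riccati equation, closed quadratic forms, dynamic programming

**AMS subject classifications.** 49N10, 49N20, 93C25

## 1. Introduction

The problem behind this paper is to minimize

$$J(y,u)=\frac12\int_0^\tau[\langle M(t)y,y\rangle+\langle N(t)u,u\rangle]\,dt \tag{1.1}$$

among the pairs $(y,u)$ such that

$$y'=A(t)y+B(t)u+f(t),\qquad y(0)=y(\tau). \tag{1.2}$$

The state and the control lie in Hilbert spaces, the data are $\tau$-periodic, and $B$, $M$, $N$ are bounded. Feedback controls are built from the nonnegative periodic solutions of

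$$Q'+A^*Q+QA-QBN^{-1}B^*Q+M=0. \tag{1.3}$$

Da Prato [4, Thms. 3.3 and 3.8] proved that such a solution exists under exponential stabilizability, and that there is at most one under exponential detectability. Existence is now known to be equivalent to a finite cost condition [2], [5]. Detectability has remained the usual hypothesis for uniqueness and convergence [5], [15].

Without detectability, the solutions in finite dimensions are described by invariant subspaces; see [8], [16], and [12] for periodic coefficients. The closest infinite dimensional result is that of Callier, Dumortier and Winkin [3], who extend this description to stabilizable time-invariant systems with a finite dimensional unstable part. Other results of this kind assume a bounded transfer function [9], or a group together with a coercive gap between two extremal solutions [11]. For null controllable systems with $M=0$, uniqueness amounts to null controllability with vanishing energy, for which spectral criteria are known under additional hypotheses on $A$ [7], [13], [14].

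Our hypotheses are listed in § 2; none of them restricts the spectrum of $A$. In § 3 we prove the following results.

* The nonnegative periodic solutions are in ordered bijection with certain closed quadratic forms, which act as costs at infinity. Neither stabilizability nor detectability is needed (Theorem 3.1).
* For a stabilizable system these are all the shift invariant closed forms on a space $\mathcal B$ that depends only on $A$ and $M$. The solution is unique if and only if $\mathcal B=\{0\}$, and it is then globally attractive in the strong topology (Theorem 3.4, Proposition 3.5).
* A Hautus inequality outside the unit disc implies $\mathcal B=\{0\}$ if its constant $\omega(t)$ on the circle $|\lambda|=e^t$ satisfies $\int_0^1\omega(t)^2t^{-3}dt=\infty$. For every nondecreasing $\omega$ with a convergent integral there is a counterexample (Theorems 3.7 and 3.9).

In particular, for stabilizable systems the exponential decay in the detectability hypothesis of [4] can be replaced by boundedness. In § 4 we solve (1.1), (1.2) by feedback, assuming stabilizability and a Hautus inequality at the single point $1$. This replaces the two resolvent hypotheses of [4, Thm. 4.3].

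The idea that different conditions at infinity select different Riccati solutions goes back to [16]; see [10] for a general version. Our use of closed forms is modelled on the Birman–Kreĭn–Vishik theory of selfadjoint extensions [1]. Lemma 3.6 adapts the volume growth test for parabolicity of a manifold (see [6]).

## 2. Notation and hypotheses

The state space $H$ and the control space $\mathcal U$ are complex Hilbert spaces. We write $\Sigma^+(H)$ for the cone of bounded nonnegative operators on $H$, and $\ell^2$ for the square summable sequences $(x_k)_{k\ge0}$ in $H$. The letter $c$ denotes positive constants that may change from line to line. Differential equations are understood in the mild sense.

The standing hypotheses of [4] are in force throughout:

(2.1) $A(t)$ is $\tau$-periodic and generates a strongly continuous evolution operator with $U(t+\tau,s+\tau)=U(t,s)$. Its Yosida approximations $A_n(t)$ exist for large $n$. For locally square integrable $g$, the solutions of $z_n'=A_nz_n+g$, $z_n(0)=x$, converge locally uniformly to the solution of $z'=Az+g$, $z(0)=x$.

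(2.2) $B(t)\in L(\mathcal U,H)$, $M(t)\in\Sigma^+(H)$ and $N(t)\in\Sigma^+(\mathcal U)$ are strongly continuous and $\tau$-periodic, $N(t)\ge\varepsilon I$ for some $\varepsilon>0$, and $f\in L^2(0,\tau;H)$.

*Stabilizability* will be assumed only where stated:

(2.3) For some strongly continuous $\tau$-periodic $K(t)\in L(H,\mathcal U)$, the evolution operator $\widetilde U$ of $A-BK$ satisfies $\|\widetilde U(t,s)\|\le\mu e^{-\alpha(t-s)}$ with $\alpha>0$.

*Detectability* means the same decay for $A-K_1M^{1/2}$, with some strongly continuous $\tau$-periodic $K_1(t)\in L(H)$.

For $0<T\le\infty$ put
$$J_T(y,u)=\int_0^T[\langle My,y\rangle+\langle Nu,u\rangle]\,dt.$$
We need the following known facts. For (i) see [4, Prop. 3.1]. Part (ii) is the standard completion of the square, obtained by Yosida approximation; see [2] and [4, § 4].

**PROPOSITION 2.1.** (i) *For $0<T<\infty$ and $L\in\Sigma^+(H)$, equation (1.3) has a unique strongly continuous solution $Q:[0,T]\to\Sigma^+(H)$ with $Q(T)=L$. For $T=\tau$ set $\Lambda(L)=Q(0)$. The map $\Lambda$ preserves order and strong limits of bounded increasing sequences.*

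(ii) *Let $y'=Ay+Bu+g$ with $u,g$ square integrable, and set $w=u+N^{-1}B^*Qy$. Then*

$$J_T(y,u)+\langle Q(T)y(T),y(T)\rangle=\langle Q(0)y(0),y(0)\rangle+\int_0^T[\langle Nw,w\rangle+2\operatorname{Re}\langle Qy,g\rangle]\,dt. \tag{2.4}$$

Taking $g=0$, we get

$$\langle\Lambda^n(L)x,x\rangle=\min\{J_{n\tau}(y,u)+\langle Ly(n\tau),y(n\tau)\rangle:\ y'=Ay+Bu,\ y(0)=x\}. \tag{2.5}$$

By a *periodic solution* we always mean a $\tau$-periodic solution of (1.3) with values in $\Sigma^+(H)$. The map $Q\mapsto Q(0)$ identifies these solutions with the fixed points of $\Lambda$, and we order them accordingly.

The monodromy operator and the observation over one period are

$$F=U(\tau,0),\qquad C=\Big(\int_0^\tau U^*(t,0)M(t)U(t,0)\,dt\Big)^{1/2}.$$

If $y'=Ay+Bu$, then $\|y(t)-U(t,0)y(0)\|\le c\|u\|_{L^2(0,\tau)}$ on $[0,\tau]$. Hence

$$\|y(\tau)-Fy(0)\|^2+\|Cy(0)\|^2\le cJ_\tau(y,u). \tag{2.6}$$

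We shall also use the continuous function

$$\gamma(\lambda)=\inf_{\|v\|=1}\big(\|(\lambda-F)v\|^2+\|Cv\|^2\big)^{1/2},\qquad\lambda\in\mathbb C. \tag{2.7}$$

Finally, a *closed form* on a Hilbert space $Z$ is a lower semicontinuous function $q:Z\to[0,\infty]$ such that $D(q)=\{q<\infty\}$ is a linear subspace on which $q$ is a Hermitian quadratic form. We do not require $D(q)$ to be dense. For a closed form, $\sqrt q$ is subadditive, $q$ is weakly lower semicontinuous, and $D(q)$ is complete for the norm $(\|z\|^2+q(z))^{1/2}$.

## 3. Periodic solutions of the Riccati equation

Let $X$ be the space of pairs $\xi=(y,u)$ such that $y'=Ay+Bu$ on $[0,\infty)$ and $J_\infty(\xi)<\infty$. It is a Hilbert space with
$$\|\xi\|_X^2=\|y(0)\|^2+J_\infty(\xi),$$
and the shift $S\xi=\xi(\cdot+\tau)$ is bounded on it. We call a form $q$ *invariant* if $q\circ S=q$. We call it *admissible* if every $x\in H$ is the initial state of some $\xi\in D(q)$.

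**THEOREM 3.1.** *Assume (2.1), (2.2). For every periodic solution $Q$ and every $\xi=(y,u)\in X$, the limit*

$$q_Q(\xi)=\lim_{t\to\infty}\langle Q(t)y(t),y(t)\rangle \tag{3.1}$$

*exists in $[0,\infty]$. The map $Q\mapsto q_Q$ is an order isomorphism from the periodic solutions onto the admissible invariant closed forms on $X$. Its inverse is given by*

$$\langle Q(0)x,x\rangle=\min\{J_\infty(\xi)+q_Q(\xi):\ \xi\in X,\ y(0)=x\}. \tag{3.2}$$

*Proof.* Let $T\to\infty$ in (2.4), with $g=0$. We see that the limit (3.1) exists and that

$$J_\infty(\xi)+q_Q(\xi)=\langle Q(0)y(0),y(0)\rangle+\int_0^\infty\langle Nw,w\rangle\,dt. \tag{3.3}$$

The integral is an increasing limit of continuous quadratic forms on $X$, so $q_Q$ is a closed form. It is invariant because $Q$ is periodic. By (2.4), the trajectory starting at $x$ with $w=0$ belongs to $X$. Thus (3.3) gives admissibility and (3.2). In particular the map is injective.

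Now let $q$ be an admissible invariant closed form. Give $D(q)$ the Hilbert norm $(\|\xi\|_X^2+q(\xi))^{1/2}$. The map $\xi\mapsto y(0)$ is bounded from $D(q)$ onto $H$, so its right inverse $\sigma$ of minimal norm is linear and bounded. Consequently

$$\min\{(J_\infty+q)(\xi):\ y(0)=x\}=\|\sigma x\|_{D(q)}^2-\|x\|^2=\langle Px,x\rangle$$

for some $P\in\Sigma^+(H)$. Invariance gives

$$(J_\infty+q)(\xi)=J_{n\tau}(\xi)+(J_\infty+q)(S^n\xi). \tag{3.4}$$

Take $n=1$ and minimize, first over $S\xi$ and then over the control on $[0,\tau]$. By (2.5), $P=\Lambda(P)$. Let $Q$ be the periodic solution with $Q(0)=P$.

To prove that $q_Q=q$, fix $\xi=(y,u)\in X$. Let $\xi^n\in X$ coincide with $\xi$ on $[0,n\tau]$ and satisfy $S^n\xi^n=\sigma y(n\tau)$. By (3.4),

$$(J_\infty+q)(\xi^n)=J_{n\tau}(\xi)+\langle Py(n\tau),y(n\tau)\rangle\le(J_\infty+q)(\xi).$$

The middle term tends to $(J_\infty+q_Q)(\xi)$, so $q_Q(\xi)\le q(\xi)$.

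For the reverse inequality we may suppose $q_Q(\xi)<\infty$. Then $(\xi^n)$ is bounded in $X$. The map $\xi\mapsto(y(0),M^{1/2}y,N^{1/2}u)$ embeds $X$ isometrically in $H\oplus L^2\oplus L^2$, and $\xi^n=\xi$ on $[0,n\tau]$. Hence $\xi^n\to\xi$ weakly, and weak lower semicontinuity yields $(J_\infty+q)(\xi)\le(J_\infty+q_Q)(\xi)$.

The map and its inverse preserve order, by (3.1) and (3.2). □

*Remark 3.2.* The choice $q=0$ recovers the known fact that a periodic solution exists exactly when every initial state admits a control of finite cost. Under detectability, write the state equation as
$$y'=(A-K_1M^{1/2})y+(K_1M^{1/2}y+Bu).$$
For $\xi\in X$ the last term is square integrable, so $y(t)\to0$. Thus $q_Q=0$ for every $Q$, and Theorem 3.1 contains Theorems 3.3 and 3.8 of [4].

Our next aim is to remove $B$ and $N$ from this description. Let $\mathcal E$ be the Hilbert space of sequences $x=(x_k)_{k\ge0}$ in $H$ with

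$$\|x\|_{\mathcal E}^2=\|x_0\|^2+\sum_{k\ge0}\big(\|x_{k+1}-Fx_k\|^2+\|Cx_k\|^2\big)<\infty. \tag{3.5}$$

It contains $\ell^2$. Let $\mathcal E_0$ be the closure of $\ell^2$ in $\mathcal E$, which is also the closure of the finitely supported sequences. We define the *boundary space*

$$\mathcal B=\mathcal E/\mathcal E_0.$$

The left shift, again denoted by $S$, and the right shift $x\mapsto(0,x_0,x_1,\dots)$ are bounded on $\mathcal E$ and preserve $\ell^2$. They are inverse to each other modulo $\ell^2$. Hence $S$ induces an invertible operator on $\mathcal B$.

By (2.6), the sampling map $\pi\xi=(y(k\tau))_{k\ge0}$ is bounded from $X$ to $\mathcal E$. Let $\Gamma\xi\in\mathcal B$ be the class of $\pi\xi$, so that $\Gamma S=S\Gamma$. Set $X_2=\{\xi\in X:\pi\xi\in\ell^2\}$.

**LEMMA 3.3.** *Under (2.1)–(2.3), $\Gamma$ maps $X$ onto $\mathcal B$, and its kernel is the closure of $X_2$.*

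*Proof.* Given $x\in\mathcal E$, put $g_k=x_k-Fx_{k-1}$ for $k\ge1$, and

$$z(t)=U(t,0)x_0+\sum_{1\le k\le t/\tau}U(t,k\tau)g_k,\qquad p(t)=\sum_{1\le k\le t/\tau}\widetilde U(t,k\tau)g_k.$$

On $[k\tau,(k+1)\tau)$ we have $z(t)=U(t,k\tau)x_k$. Therefore $\int_0^\infty\langle Mz,z\rangle\,dt=\sum\|Cx_k\|^2$. By (2.3) and Young's inequality, the suprema of $\|p\|$ over these intervals form a square summable sequence of norm at most $c\|x\|_{\mathcal E}$. Variation of constants gives

$$z(t)-p(t)=U(t,0)x_0+\int_0^tU(t,s)B(s)K(s)p(s)\,ds.$$

Thus $Rx=(z-p,Kp)$ defines a bounded linear map $R:\mathcal E\to X$ with $\pi Rx-x\in\ell^2$. It follows that $\Gamma$ is onto, that $R\ell^2\subset X_2$, and that $\xi-R\pi\xi\in X_2$ for all $\xi\in X$.

Clearly $\overline{X_2}\subset\ker\Gamma$. If $\Gamma\xi=0$, choose $x^j\in\ell^2$ converging to $\pi\xi$ in $\mathcal E$. Then $\xi-R\pi\xi+Rx^j$ belongs to $X_2$ and converges to $\xi$. □

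**THEOREM 3.4.** *Assume (2.1)–(2.3). The formula*

$$\langle Q(0)x,x\rangle=\min\{J_\infty(\xi)+b(\Gamma\xi):\ \xi\in X,\ y(0)=x\} \tag{3.6}$$

*defines an order isomorphism from the set of all invariant closed forms $b$ on $\mathcal B$ onto the set of periodic solutions. Consequently:*

(i) *Up to isomorphism, the ordered set of periodic solutions is the same for all $B$, $N$ satisfying (2.2), (2.3).*

(ii) *There are a least solution $Q_-$ and a greatest solution $Q_+$, and*

$$\langle Q_+(0)x,x\rangle=\inf\{J_\infty(\xi):\ \xi\in X_2,\ y(0)=x\}. \tag{3.7}$$

(iii) *The periodic solution is unique if and only if $\mathcal B=\{0\}$, that is, if and only if the finitely supported sequences are dense in $\mathcal E$.*

*Proof.* Let $\xi_x$ be the trajectory starting at $x$ under the feedback $u=-Ky$. Then $\xi_x\in X_2$ and $\|\xi_x\|_X\le c\|x\|$. If $b$ is an invariant closed form on $\mathcal B$, then $b\circ\Gamma$ is an invariant closed form on $X$. It vanishes at every $\xi_x$, so it is admissible.

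Conversely, let $Q$ be a periodic solution. By (3.1), $q_Q$ vanishes on $X_2$. By lower semicontinuity and Lemma 3.3, it vanishes on $\ker\Gamma$. Since $\sqrt{q_Q}$ is subadditive, $q_Q$ is constant on the cosets of $\ker\Gamma$. Thus $q_Q=b\circ\Gamma$, where $b$ is the composition of $q_Q$ with a bounded linear right inverse of $\Gamma$. This form $b$ is closed. It is unique and invariant because $\Gamma$ is onto and commutes with $S$. Theorem 3.1 now gives the isomorphism, and (i) follows.

The least invariant closed form is $0$. The greatest equals $+\infty$ off the origin; it is invariant because $S$ is invertible on $\mathcal B$. These two forms coincide exactly when $\mathcal B=\{0\}$, which proves (iii).

For the greatest form, (3.6) is a minimum over $\ker\Gamma$. If $\xi^j=(y^j,u^j)\in X_2$ converges to a trajectory $\xi$ starting at $x$, then $\xi^j+\xi_{x-y^j(0)}\in X_2$ starts at $x$ and also converges to $\xi$. This gives (3.7). □

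Stabilizability cannot be dropped from (iii). For $H=\mathbb C$ and $A=B=M=0$, every nonnegative constant solves (1.3), although $\mathcal B=\{0\}$ by Theorem 3.7 below.

We turn to stability.

**PROPOSITION 3.5.** *Assume (2.1), (2.2) and $\sup_n\|\Lambda^n(I)\|<\infty$; this bound holds under (2.3). If there is exactly one periodic solution $Q$, then $\Lambda^n(L)\to Q(0)$ strongly for every $L\in\Sigma^+(H)$.*

*Proof.* Under (2.3) the bound follows by inserting $\xi_x$ in (2.5). Formula (2.5) also gives $\Lambda^n(aI)\le a\Lambda^n(I)$ for $a\ge1$, so all orbits of $\Lambda$ are bounded.

Put $P=Q(0)$. If $0\le L\le\Lambda(L)$, the orbit of $L$ increases to a fixed point, which must be $P$; hence $L\le P$. In particular $\Lambda^n(0)\to P$ strongly.

Set $D_n=\Lambda^n(P+I)-P\ge0$. By (2.4) for $Q$ and (2.5),

$$\langle(\Lambda^n(P+aI)-P)x,x\rangle=\min\Big\{\int_0^{n\tau}\langle Nw,w\rangle\,dt+a\|y(n\tau)\|^2\Big\}.$$

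Therefore $\Lambda^n(P+aI)\le P+aD_n$ for $a\ge1$. With $d=\max(1,\sup_m\|D_m\|)$ we obtain $D_{n+m}\le dD_n$ for all $n,m$.

Define $L_*\in\Sigma^+(H)$ by applying a fixed Banach limit to $\langle(P+D_n)x,x'\rangle$. For every trajectory starting at $x$,

$$\langle(P+D_{n+1})x,x\rangle\le J_\tau(y,u)+\langle(P+D_n)y(\tau),y(\tau)\rangle.$$

Taking the Banach limit and then minimizing gives $L_*\le\Lambda(L_*)$, so $L_*\le P$. Thus $\liminf\langle D_nx,x\rangle=0$. Since $D_{n+m}\le dD_n$, the whole sequence $\langle D_nx,x\rangle$ tends to $0$.

Finally, for $a\ge\max(1,\|L\|)$,
$$0\le\Lambda^n(L)-\Lambda^n(0)\le P-\Lambda^n(0)+aD_n.$$
A bounded sequence of nonnegative operators that tends weakly to zero does so strongly, and the assertion follows. □

To verify that $\mathcal B=\{0\}$ we use a growth criterion.

**LEMMA 3.6.** *Let $x\in\mathcal E$, $x\ne0$, and suppose that $V(t)=\sum_ke^{-2kt}\|x_k\|^2$ is finite for $t>0$. If*
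$$\int_0^1\frac{dt}{t^3V(t)}=\infty,$$
*then $x\in\mathcal E_0$.*

*Proof.* Put $a_k=(1+\|x_k\|^2)^{-1}$. We claim that $\sum a_k=\infty$. Otherwise $\|x_k\|\to\infty$, so $\sum e^{-2kt}/a_k\le cV(t)$ on $(0,1]$. The Cauchy–Schwarz inequality then gives, on this interval,

$$t^{-4}\le c\Big(\sum_kke^{-2kt}\Big)^2\le cV(t)\sum_ka_kk^2e^{-2kt}.$$

Since $\int_0^\infty k^2te^{-2kt}dt=1/4$ for $k\ge1$, the integral in the statement is at most $c\sum a_k$. This contradiction proves the claim.

Let $s_k=a_1+\dots+a_k$, $s_0=0$, and $\eta_k=\min(1,s_k/s_n)$ for a given $n\ge1$. The sequence $((1-\eta_k)x_k)$ has finite support. Moreover

$$\eta_{k+1}x_{k+1}-\eta_kFx_k=\eta_k(x_{k+1}-Fx_k)+(\eta_{k+1}-\eta_k)x_{k+1}$$

and
$$\sum_k(\eta_{k+1}-\eta_k)^2\|x_{k+1}\|^2=s_n^{-2}\sum_{k=1}^na_k^2\|x_k\|^2\le s_n^{-1}.$$
Hence

$$\|(\eta_kx_k)\|_{\mathcal E}^2\le2\sum_k\eta_k^2\big(\|x_{k+1}-Fx_k\|^2+\|Cx_k\|^2\big)+2s_n^{-1}.$$

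The right side tends to $0$ as $n\to\infty$, by dominated convergence. □

Recall that a bounded holomorphic function $\varphi\not\equiv0$ on the unit disc is *outer* if $\log|\varphi|$ is the Poisson integral of its boundary values. Polynomials without zeros in the open disc are outer. The basic case of the next theorem is $\varphi=1$. Other choices allow $\gamma$ to vanish faster near exceptional points of the unit circle.

**THEOREM 3.7.** *Assume (2.1), (2.2) and $\gamma(\lambda)>0$ for $|\lambda|>1$. Suppose that, for some bounded outer function $\varphi$,*

$$\int_0^1\frac{\omega(t)^2}{t^3}\,dt=\infty,\qquad\text{where }\ \omega(t)=\min_{|\lambda|=e^t}\frac{\gamma(\lambda)}{|\varphi(1/\lambda)|}. \tag{3.8}$$

*Then $\mathcal B=\{0\}$. If (2.3) also holds, there is exactly one periodic solution $Q$, and $\Lambda^n(L)\to Q(0)$ strongly for all $L\in\Sigma^+(H)$.*

*Proof.* Let $x\in\mathcal E$, $x\neq0$. Since $\|x_{k+1}\|\le\|F\|\|x_k\|+\|x\|_{\mathcal E}$, the series $\hat x(z)=\sum x_kz^k$ has a radius of convergence $\rho>0$. Define $\Delta(z)v=((I-zF)v,Cv)$. By (3.5), $h=\Delta\hat x$ extends to a function in the Hardy space $H^2$ with values in $H\oplus H$, and

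$$\|x\|_{\mathcal E}=\|h\|_{H^2}. \tag{3.9}$$

For $0<|z|<1$ we have

$$\|\Delta(z)v\|\ge|z|\,\gamma(1/z)\|v\|. \tag{3.10}$$

Also $\|\Delta(z)v\|\ge\|v\|/2$ for small $z$. So $\Delta$ is uniformly bounded below on compact subsets of the disc.

We first show that $\rho\ge1$. Suppose $\rho<1$, and let $\hat x_m(z)$, $h_m(z)$ be the $m$th Taylor coefficients of $\hat x$, $h$ at a point $z$ with $|z|<\rho$. Then

$$\Delta(z)\hat x_m(z)=h_m(z)+(F\hat x_{m-1}(z),0),\qquad\hat x_{-1}=0.$$

Cauchy's estimates for $h$ and induction give $\|\hat x_m(z)\|\le c^{m+1}$, with $c$ independent of $z$ and $m$. Thus $\hat x$ extends holomorphically to $|z|<\rho+1/c$, a contradiction.

Next let $\psi_n$ be the outer function with boundary modulus $\min(1,n|\varphi|)$ and $\psi_n(0)>0$. Since $\varphi$ is outer, $|\psi_n|\le\min(1,n|\varphi|)$ throughout the disc. The integrability of $\log|\varphi|$ on the circle gives $\psi_n(0)\to1$, whence
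$$\|1-\psi_n\|_{H^2}^2\le2-2\psi_n(0)\to0.$$
As $|\psi_n|\le1$, it follows that $\psi_nh\to h$ in $H^2$. Let $x^n$ be the sequence of Taylor coefficients of $\psi_n\hat x$ at the origin. By (3.9), $x^n\in\mathcal E$ and $x^n\to x$.

For $|z|=e^{-t}$ and $0<t\le1$, (3.10) gives $\|\psi_n(z)\hat x(z)\|\le ne\|h(z)\|/\omega(t)$. By Parseval's identity,

$$\sum_ke^{-2kt}\|x_k^n\|^2\le\frac{n^2e^2\|x\|_{\mathcal E}^2}{\omega(t)^2}.$$

Lemma 3.6 and (3.8) show that $x^n\in\mathcal E_0$, and so $x\in\mathcal E_0$. The last assertion follows from Theorem 3.4 and Proposition 3.5. □

**COROLLARY 3.8.** *Assume (2.1)–(2.3).*

(i) *Let $F_1$ be the monodromy operator of $A-K_1M^{1/2}$ for some strongly continuous $\tau$-periodic $K_1$, possibly zero. If $\lambda-F_1$ is invertible for $|\lambda|>1$ and $\|(\lambda-F_1)^{-1}\|\le c/(|\lambda|-1)$, the periodic solution is unique. This applies whenever the evolution operator of $A-K_1M^{1/2}$ is bounded.*

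(ii) *If the essential spectral radius of $F$ is less than $1$, the conditions on $\gamma$ in Theorem 3.7 are also necessary for uniqueness. They hold if and only if $\ker C$ contains no eigenvector of $F$ with eigenvalue $|\lambda|>1$.*

*Proof.* (i) Variation of constants gives $\|Fv-F_1v\|\le c\|Cv\|$. Hence $\gamma(\lambda)\ge c(|\lambda|-1)$, and (3.8) holds with $\varphi=1$. If the powers of $F_1$ are bounded, the resolvent estimate follows from the Neumann series.

(ii) The spectrum of $F$ in $|\lambda|\ge1$ consists of finitely many poles of the resolvent, and $\lambda-F$ is Fredholm in this region. If no such eigenvector exists, then for $|\lambda|>1$ the operator $v\mapsto((\lambda-F)v,Cv)$ is injective with closed range, so $\gamma(\lambda)>0$. Let $\varphi$ be a polynomial whose zeros are the reciprocals of the unimodular poles, with the same orders. Then $\varphi(1/\lambda)(\lambda-F)^{-1}$ is bounded near the unit circle. Thus $\omega$ is bounded below near $0$, and (3.8) holds.

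Conversely, let $Fv=\lambda v$ and $Cv=0$, with $v\ne0$ and $|\lambda|>1$. Let $\Pi$ be the spectral projection of $F$ at $\lambda$, and $F_\lambda$ the restriction of $F$ to its range. The map
$$x\mapsto\lim_kF_\lambda^{-k}\Pi x_k=\Pi x_0+\sum_kF_\lambda^{-k-1}\Pi(x_{k+1}-Fx_k)$$
is bounded on $\mathcal E$ and vanishes on $\ell^2$. It takes the value $v$ at $(\lambda^kv)\in\mathcal E$. Hence $\mathcal B\ne\{0\}$, and uniqueness fails. □

Part (ii) is the classical eigenvector criterion (compare [3], [8], [12]). The next theorem shows that this criterion fails in general, and that the threshold in (3.8) is sharp.

**THEOREM 3.9.** *Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing, with $\int_0^1\omega(t)^2t^{-3}dt<\infty$. There is a stabilizable time-invariant system, with $\tau=1$, $M=0$ and $B=N=I$, such that the spectrum of $F$ lies in the closed unit disc,*

$$\gamma(\lambda)\ge c\,\omega(\log|\lambda|)\qquad\text{for }1<|\lambda|\le e, \tag{3.11}$$

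*and there are uncountably many periodic solutions.*

*Proof.* Define a nondecreasing weight $m$ on $[0,\infty)$ by

$$\frac1{m(s)}=\int_0^1\frac{\omega(t)^2}{t^2(1+st)^2}\,dt.$$

Fubini's theorem and a comparison of the integrands give

$$\int_0^\infty\frac{ds}{m(s)}<\infty,\qquad m(s+h)\le\Big(1+\frac h{1+s}\Big)^2m(s)\quad(h\ge0). \tag{3.12}$$

For $0<t\le1/2$, restrict the integral defining $m$ and the integral in the hypothesis to $[t,2t]$. This gives

$$m(1/t)\le18\,t/\omega(t)^2,\qquad\omega(t)\le ct. \tag{3.13}$$

Take $H=\mathcal U=L^2(0,\infty;m\,ds)$, and let $A$ generate the right translations, with zero inflow. By (3.12), $\|e^{hA}\|\le1+h$. So $K=2I$ is stabilizing, and $F=e^A$ has spectral radius at most $1$.

Let $|\lambda|=e^t$ with $0<t\le1/2$. If $v$ is supported in $[1/t,\infty)$, then $\|F^kv\|\le(1+kt)\|v\|$. The Neumann series and (3.13) give
$$\|(\lambda-F)^{-1}v\|\le c\|v\|/t\le c\|v\|/\omega(t).$$
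If $v$ is supported in $[0,1/t]$, then for $0<s<1$ and $k\ge0$,

$$|((\lambda-F)^{-1}v)(s+k)|=\Big|\sum_{j=0}^k\lambda^{j-k-1}v(s+j)\Big|\le e^{1-kt}\sum_{j\ge0}|v(s+j)|.$$

Since $\sum_j1/m(j)<\infty$, the square of the last sum is at most $c\sum_jm(s+j)|v(s+j)|^2$. Also $m(k+1)\le(1+(k+1)t)^2m(1/t)$ by (3.12). Therefore

$$\|(\lambda-F)^{-1}v\|^2\le c\|v\|^2\sum_km(k+1)e^{-2kt}\le c\,\frac{m(1/t)}t\|v\|^2\le\frac{c\|v\|^2}{\omega(t)^2}.$$

The two cases prove (3.11) for $t\le1/2$. For $1/2\le t\le1$ it follows by compactness.

It remains to construct the solutions. Put $\kappa_k(v)=\int_k^{k+1}v\,ds$. Then $\kappa_{k+1}(Fv)=\kappa_k(v)$ and $\sum\|\kappa_k\|^2=\int_0^\infty ds/m<\infty$. Hence

$$\kappa(x)=\lim_k\kappa_k(x_k)=\kappa_0(x_0)+\sum_k\kappa_{k+1}(x_{k+1}-Fx_k)$$

is a bounded functional on $\mathcal E$. It vanishes on $\ell^2$, so it acts on $\mathcal B$. The form

$$b(\beta)=\sum_{j\in\mathbb Z}|\kappa(S^j\beta)|^2$$

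is closed and invariant. It equals $1$ at the class of the sequence $x_k=\mathbf 1_{(k,k+1)}=F^kx_0$. By Theorem 3.4, the forms $\theta b$, $\theta>0$, give distinct periodic solutions. □

*Remark 3.10.* Among stabilizable systems with $\gamma>0$ on $|\lambda|>1$, the bound (3.11) with $\omega(t)=t(\log(e/t))^{-a}$, $a\ge0$, guarantees uniqueness exactly when $a\le1/2$.

Closed subspaces $\mathcal V\subset\mathcal B$ with $S\mathcal V=\mathcal V$ correspond to the invariant closed forms taking only the values $0$ and $\infty$. The forms $\theta b$ above are not of this kind, so subspaces cannot replace forms in Theorem 3.4.

## 4. Dynamic programming

For a periodic solution $Q$, put $A_Q=A-BN^{-1}B^*Q$ and let $F_Q$ be its monodromy operator. The synthesis theorem of [4] assumes that both $I-F$ and $I-F_Q$ are invertible. The first assumption implies $\gamma(1)>0$. We show that this weaker condition already gives the second one for $Q_+$.

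**PROPOSITION 4.1.** *Assume (2.1)–(2.3). The following are equivalent:*

(i) $\gamma(1)>0$;

(ii) $I-F_{Q_+}$ *is invertible;*

(iii) $I-F_Q$ *is invertible for some periodic solution $Q$.*

*Proof.* Clearly (ii) implies (iii). Assume (iii), and apply (2.4) to $y(t)=U(t,0)v$, $u=0$. We get
$$\int_0^\tau\langle Nw,w\rangle\,dt\le\|Cv\|^2+c\|v\|\|v-Fv\|.$$
Since $y'=A_Qy+Bw$, we also have $\|Fv-F_Qv\|\le c\|w\|_{L^2(0,\tau)}$. If $\gamma(1)=0$, there are therefore unit vectors $v_n$ with $(I-F_Q)v_n\to0$, contrary to (iii). This proves (i).

Assume (i), and write $G=F_{Q_+}$, $P=Q_+(0)$. On the closed loop trajectory starting at $v$, (2.6) and (2.4) give

$$\|Gv-Fv\|^2+\|Cv\|^2\le c\,[\langle Pv,v\rangle-\langle PGv,Gv\rangle]\le c\|v\|\|v-Gv\|.$$

If unit vectors $v_n$ satisfied $(I-G)v_n\to0$, we would get $(I-F)v_n\to0$ and $Cv_n\to0$, contrary to (i). Hence $I-G$ is bounded below.

We next show that $\lambda-G$ has dense range for every real $\lambda>1$. Suppose $G^*v=\lambda v$, and take $\xi=(y,u)\in X_2$ with $y(0)=v$. From $y'=A_{Q_+}y+Bw$ and (3.3) we obtain

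$$y((k+1)\tau)=Gy(k\tau)+h_k,\qquad\sum_k\|h_k\|^2\le c\,[J_\infty(\xi)-\langle Pv,v\rangle].$$

Take the scalar product of the recursion with $\lambda^{-k-1}v$ and sum over $k$. The result is
$$\|v\|^2=-\sum_k\lambda^{-k-1}\langle h_k,v\rangle.$$
By (3.7), $\xi$ can be chosen to make the right side arbitrarily small. So $v=0$.

For $\lambda>1$ close to $1$, the operators $\lambda-G$ are thus invertible, with uniformly bounded inverses. It follows that $I-G$ is invertible. □

The final step is the completion of the square used in [4].

**THEOREM 4.2.** *Assume (2.1)–(2.3) and $\gamma(1)>0$, and let $Q=Q_+$. The problems*

$$r'+A_Q^*r+Qf=0,\qquad r(0)=r(\tau), \tag{4.1}$$

$$\bar y'=A_Q\bar y-BN^{-1}B^*r+f,\qquad\bar y(0)=\bar y(\tau), \tag{4.2}$$

*are uniquely solvable. Problem (1.1), (1.2) has exactly one optimal pair $(\bar y,\bar u)$, and*

$$\bar u=-N^{-1}B^*(Q\bar y+r),\qquad J(\bar y,\bar u)=\int_0^\tau\Big[\operatorname{Re}\langle f,r\rangle-\frac12\|N^{-1/2}B^*r\|^2\Big]dt.$$

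*Proof.* By Proposition 4.1, $I-F_Q$ and its adjoint are invertible. Variation of constants then gives unique solutions of (4.1) and (4.2).

Let $(y,u)$ satisfy (1.2), with $u\in L^2(0,\tau;\mathcal U)$. Then $y'=A_Qy+Bw+f$. The integral formulas for $y$ and $r$, Fubini's theorem and periodicity yield
$$\int_0^\tau\langle Qy,f\rangle\,dt=\int_0^\tau\langle Bw+f,r\rangle\,dt.$$
Substituting this in (2.4), with $g=f$ and $T=\tau$, we find

$$J(y,u)=\frac12\int_0^\tau\|N^{1/2}w+N^{-1/2}B^*r\|^2dt+\int_0^\tau\Big[\operatorname{Re}\langle f,r\rangle-\frac12\|N^{-1/2}B^*r\|^2\Big]dt.$$

The first integral vanishes exactly when $u=-N^{-1}B^*(Qy+r)$. By the unique solvability of (4.2), this happens exactly for $(y,u)=(\bar y,\bar u)$. □

*Example 4.3.* Let $\tau=1$ and $H=\mathcal U=L^2(\mathbb R/2\mathbb Z)$. Let $E$ be an arc of length $|E|>0$, and let $a$ be a real continuous $1$-periodic function with zero mean. We minimize

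$$\frac12\int_0^1\!\!\int_0^2\Big[\frac14|y(t,s)+y(t,s+1)|^2+|u(t,s)|^2\Big]ds\,dt$$

for the transport equation

$$y_t+y_s=a(t)y+\mathbf 1_E(s)u+f,\qquad y(0,\cdot)=y(1,\cdot).$$

Hypothesis (2.1) is checked by Fourier series. The operator $F$ is translation by $1$, so it is unitary and $F^2=I$. The weight $M=(I+F)/2$ is an orthogonal projection, and $C$ is a positive multiple of $M$. Each characteristic spends time $|E|$ in $E$ during a full turn. Hence $K=\mathbf 1_E$ gives $\widetilde U(t+2,t)=e^{-|E|}I$, and (2.3) holds.

The operator $I-F$ has an infinite dimensional kernel. Initial states with $Fv=-v$ are unobserved and do not decay, so detectability fails as well. Thus neither the uniqueness theorem nor the synthesis theorem of [4] applies.

Since $F$ is unitary, Corollary 3.8(i) with $K_1=0$ shows that (1.3) has exactly one periodic solution. It is globally attractive by Proposition 3.5. Finally, splitting $H$ into the two eigenspaces of $F$ shows that $\gamma(1)>0$, so Theorem 4.2 gives the optimal feedback for every $f$. □
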